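# Solving locally definite multiparameter eigenvalue problems in randomized polynomial time for most multiindices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally definite multiparameter eigenvalue problem with $m$ parameters and matrices of sizes $n_1,\dots,n_m$ has $n_1\cdots n_m$ eigenvalues, one for each multiindex. We give a randomized continuation method that computes the eigenvalue of a prescribed multiindex up to a residual $\varepsilon$. For every locally definite problem with rational data, with probability at least $1-\varepsilon$, the number of bit operations averaged over the multiindices is polynomial in the input length and $\log(1/\varepsilon)$. No condition number enters this bound. In particular, all but a fraction $\delta$ of the multiindices are solved in time polynomial in these quantities and $1/\delta$. The uniform average cannot be replaced by the worst case, or even by a slightly biased average, unless the P-matrix linear complementarity problem is solvable in randomized polynomial time. We also treat Hermitian problems whose operator determinant is nonsingular with $\kappa$ negative eigenvalues. All but $2m\kappa$ multiindices then carry a real eigenvalue, and all but $4m\kappa$ carry exactly one if the eigenvalues are distinct.

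## 1. Introduction

Let $A_{k\ell}\in\mathbb C^{n_k\times n_k}$ be Hermitian matrices. The homogeneous *multiparameter eigenvalue problem* (MEP) asks for $\lambda=(\lambda_0,\dots,\lambda_m)\ne0$ and unit vectors $u_k$ with

$$A_k(\lambda)u_k=0,\qquad A_k(\lambda)=\sum_{\ell=0}^m\lambda_\ell A_{k\ell},\qquad k=1,\dots,m. \tag{1.1}$$

Setting $\lambda_0=1$ gives the inhomogeneous problem. We write $n=\max_k n_k$, $\nu=\sum_k n_k$ and $N=\prod_k n_k$. A real eigenvalue has *multiindex* $\mathbf i=(i_1,\dots,i_m)$ if $0$ is the $i_k$-th largest eigenvalue of $A_k(\lambda)$ for each $k$. Under local definiteness, recalled in Section 2, the $N$ multiindices label the spectrum [20].

The classical approach uses the operator determinants $\Delta_0,\dots,\Delta_m$. These are the signed maximal minors of the array $(A_{k\ell})$, expanded with tensor products, for example

$$\Delta_0=\sum_{\pi}\operatorname{sign}(\pi)\,A_{1\pi(1)}\otimes\dots\otimes A_{m\pi(m)} .$$

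Every solution of (1.1) satisfies

$$\lambda_0\Delta_\ell u=\lambda_\ell\Delta_0u,\qquad u=u_1\otimes\dots\otimes u_m; \tag{1.2}$$

see [4, Chapter 6]. These matrices have order $N$, which is exponential in $m$. Alternatives include continuation methods for the whole spectrum [9, 15, 16] and a contour method [11].

Eisenmann [10] proposed a Newton method that targets a single multiindex and works only with the small matrices. He proved local quadratic convergence for right definite problems, and global convergence for $\mathbf i=(1,\dots,1)$ if the problem is also left definite. Each step is cheap, but the bounds on the number of steps depend on the starting point or on the conditioning. This leaves open whether the multiindex really removes the exponential cost. His paper also raises the question of existence and uniqueness by multiindex when the problem is only almost definite.

In this work we show that the exponential cost disappears for most multiindices of every locally definite problem. Our main result, Theorem 4.6, is a randomized algorithm for rational data of length $L$. With probability at least $1-\varepsilon$, it reaches residual $\varepsilon$ for every multiindex, and its mean cost over the multiindices is $\operatorname{poly}(L,\log(1/\varepsilon))$ bit operations. The matrices need not commute, eigenvalues may be multiple, and the problem may be arbitrarily close to losing local definiteness.

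The reason is geometric. Along a linear homotopy, the $N$ eigenvalue paths are sheets of one algebraic curve. This curve can have exponentially many branch points. We show in Section 3 that an average sheet is affected by only $O(m^2(m+n))$ of them. Away from those points a predictor of high order is accurate enough to take long steps, however ill conditioned the problem is. Section 4 combines such a predictor with the Newton step of [10].

Section 5 shows that the worst multiindex, and even a slightly biased random one, is as hard as the P-matrix linear complementarity problem (P-LCP). The complexity of that problem is a long-standing open question [3, 6]. Section 6 answers the existence and uniqueness question for all but $O(m\kappa)$ multiindices, when $\Delta_0$ is nonsingular with $\kappa$ negative eigenvalues. Uniqueness is proved for problems with distinct eigenvalues.

Averaging over all solutions of one instance is not a new idea. The closest precedents are the analyses of pivoting methods under random sign changes by Adler and Megiddo [1] and by Todd [19]. Todd's model corresponds to diagonal $2\times2$ matrices in (1.1), where paths are piecewise linear and vertices can be counted. Dedieu, Malajovich and Shub [8] used the multihomogeneous Bézout theorem to bound the average curvature of central paths. We use the same theorem to bound radii of convergence, which yields a running time. Step size control by the nearest complex singularity is familiar in path tracking; see, e.g., [18].

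## 2. Local definiteness and an error bound

Norms of vectors are Euclidean and norms of matrices are spectral, unless marked by $F$. For a problem $A=(A_{k\ell})$ we put $\|A_k\|^2=\sum_\ell\|A_{k\ell}\|_F^2$ and $\|A\|^2=\sum_k\|A_k\|^2$. Let $\mu_j(H)$ be the $j$-th largest eigenvalue of a Hermitian matrix $H$. As in [10], the residual of multiindex $\mathbf i$ is

$$F^A_{\mathbf i}(x)=\bigl(\mu_{i_1}(A_1(x)),\dots,\mu_{i_m}(A_m(x))\bigr),\qquad x\in\mathbb R^{m+1}.$$

It is positively homogeneous, and Weyl's inequalities give

$$\|F_{\mathbf i}^A(x)-F_{\mathbf i}^{A'}(x)\|\le\|A-A'\|\,\|x\|,\qquad \|F_{\mathbf i}^A(x)-F_{\mathbf i}^A(y)\|\le\|A\|\,\|x-y\|. \tag{2.1}$$

For positive semidefinite matrices $\rho_k$ of trace one, let $W(\rho)$ be the real $m\times(m+1)$ matrix with entries $\operatorname{tr}(A_{k\ell}\rho_k)$. These matrices form a compact convex set $\mathcal W(A)$, and $\|W(\rho)\|_F\le\|A\|$. We write $W(u)$ when $\rho_k=u_ku_k^{\mathsf H}$.

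The problem is *locally definite* if every $W(u)$ has rank $m$. It is *right definite* if the last $m$ columns of every $W(u)$ have positive determinant. We abbreviate $[x,W]=\det\begin{pmatrix}x^{\mathsf T}\\ W\end{pmatrix}$.

**Theorem 2.1** ([20, Theorems 1.4.1 and 1.4.3]).

(a) *The problem is locally definite if and only if for each $\sigma\in\{\pm1\}^m$ there is $\alpha\in\mathbb R^{m+1}$ such that all $\sigma_kA_k(\alpha)$ are positive definite.*

(b) *In that case, each multiindex $\mathbf i$ has a unique unit vector $\lambda=\lambda^{\mathbf i}(A)$ such that $F^A_{\mathbf i}(\lambda)=0$ and, for some $u$, $W(u)\lambda=0$ and $[\lambda,W(u)]>0$.*

The eigenvalues of the opposite orientation are the vectors $-\lambda^{\mathbf i}(A)$, so we do not treat them separately.

For a locally definite problem, every $W\in\mathcal W(A)$ has rank $m$. Indeed, given $y\ne0$, choose $\sigma$ with $\sigma_ky_k\ge0$ for all $k$. Then (a) gives $y^{\mathsf T}W\alpha>0$. Hence

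$$\theta(A)=\min\{\|y^{\mathsf T}W\|: W\in\mathcal W(A),\ \|y\|=1\}>0 .$$

Now let $\mathcal V\supseteq\mathcal W(A)$ be a convex set of $m\times(m+1)$ matrices whose singular values are all at least $\omega>0$. If $x$ is a unit vector and $V\in\mathcal V$ satisfies $\|Vx\|<\omega$, then $x$ is not in the row space of $V$, so $[x,V]\ne0$. For fixed $x$ these $V$ form a convex set. If the set is nonempty, $[x,V]$ therefore has a constant sign on it, which we call the *orientation* of $x$.

The orientation is odd and locally constant on its domain. We call $x$ *positive* if its orientation is defined and equals $+1$. Each $\lambda^{\mathbf i}(A)$ is positive. The next lemma is a quantitative form of the uniqueness in Theorem 2.1.

**Lemma 2.2.** *Every positive unit vector $x$ satisfies $\|x-\lambda^{\mathbf i}(A)\|\le 2\|F^A_{\mathbf i}(x)\|/\omega$.*

*Proof.* Write $F=F^A_{\mathbf i}$ and $\lambda=\lambda^{\mathbf i}(A)$. For any $y,z$, the $k$-th entry of $F(y)-F(z)$ lies between the extreme eigenvalues of $A_k(y-z)$. Thus $F(y)-F(z)=W(u)(y-z)$ for some $u$.

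Put $x_s=(1-s)x-s\lambda$ for $s\in[0,1]$. By homogeneity there is $W_s\in\mathcal W(A)$ with $W_sx_s=(1-s)F(x)$. Moreover, $\|x_s\|\ge\|x-\lambda\|/2$. If the claim failed, we would have $\|W_sx_s\|<\omega\|x_s\|$ for all $s$. The orientation would then be defined, and hence constant, along the path $x_s/\|x_s\|$. This is impossible, since the path leads from $x$ to $-\lambda$. ∎

## 3. Singularities of eigenvalue paths

This section concerns polynomial systems and does not use definiteness. We need two classical facts.

The first is the multihomogeneous Bézout bound [13]. On $\mathbb P^1\times\mathbb P^m$, a system of $m$ equations of bidegrees $(n_k,n_k)$ and one of bidegree $(0,1)$ has at most $mN$ isolated solutions.

The second is Schottky's theorem in the form of Ahlfors [2]. If $f$ is holomorphic in the unit disc and omits the values $0$ and $1$, then

$$\ln|f(z)|\le\frac{1+|z|}{1-|z|}\bigl(7+\max\{0,\ln|f(0)|\}\bigr). \tag{3.1}$$

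**Proposition 3.1.** *For $k=1,\dots,m$, let $\chi_k(t,\lambda)$ be a polynomial of degree at most $n_k$ in $t$ that is homogeneous of degree $n_k$ in $\lambda$. Let $\lambda^{\mathbf i}\colon[0,1]\to\mathbb P^m$ be $N$ continuous paths of common zeros. Assume that for each $t$ these zeros are distinct and that $\partial\chi/\partial\lambda$ has rank $m$ at each of them. Then there are finite sets $B_{\mathbf i}\subset\mathbb C$ with*

$$\frac1N\sum_{\mathbf i}|B_{\mathbf i}|\le K:=2(m+1)\nu+\tfrac12m(m+1)(m+2) \tag{3.2}$$

*that have the following property. Let $D$ be an open disc with center $s\in[0,1]$ and radius $R$ that does not meet $B_{\mathbf i}$. Let $j$ satisfy $|\lambda^{\mathbf i}_\ell(s)|\le2|\lambda^{\mathbf i}_j(s)|$ for all $\ell$. Then $\lambda_j^{\mathbf i}$ has no zero in $D\cap[0,1]$. Each ratio $\lambda^{\mathbf i}_\ell/\lambda^{\mathbf i}_j$ extends holomorphically from this interval to $D$, and has modulus at most $2^{34}$ for $|t-s|\le R/2$.*

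*Proof.* *Step 1: the curve.* Homogenize $\chi_k$ to bidegree $(n_k,n_k)$, and let $Z\subset\mathbb P^1\times\mathbb P^m$ be the common zero set. By the implicit function theorem, $Z$ is a holomorphic graph over $t$ near each point $(t,\lambda^{\mathbf i}(t))$. Each path therefore lies on one irreducible component of $Z$, which is a curve.

Let $C$ be the union of these components and $X$ its normalization. Then $X$ is a finite union of compact Riemann surfaces, and $t$ is nonconstant on each of them. Let $e(x)$ be the local degree of $t$ at $x\in X$. The paths lift to paths $\gamma_{\mathbf i}$ in $X$ along which $e=1$.

Outside a finite subset of $X$, the map $X\to C$ is injective, $t$ is finite, and $\partial\chi/\partial\lambda$ has rank $m$. A generic fiber of $t$ thus consists of isolated solutions of $\chi(t,\cdot)=0$ and has at most $N$ points. Likewise, a generic hyperplane in $\lambda$ pulls back to a reduced divisor that avoids the finite set. Its points are isolated solutions of the augmented system, so there are at most $mN$ of them. Consequently, a form of bidegree $(d_1,d_2)$ has at most

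$$d_1N+d_2mN \tag{3.3}$$

zeros, counted with multiplicity, on those components of $X$ where it does not vanish identically.

*Step 2: ramification.* Let $M_\ell$ be the minor of $\partial\chi/\partial\lambda$ that omits column $\ell$. We claim that

$$e(x)\le2\operatorname{ord}_xM_\ell\quad\text{for all }\ell,\qquad\text{if } t(x)\ne\infty\text{ and }e(x)\ge2. \tag{3.4}$$

Choose a chart $\lambda_j=1$ at $x$, and a local coordinate $z$ with $t=t(x)+z^e$, where $e=e(x)$. Let $y(z)\in\mathbb C^m$ consist of the remaining coordinates of $\lambda$, and put $J(z)=\partial\chi/\partial y$. Then $M_j=\det J$. By Euler's identity, $\lambda$ lies in the kernel of $\partial\chi/\partial\lambda$, so $M_\ell=\pm\lambda_\ell M_j$. It suffices to treat $\ell=j$.

Let $\zeta\neq1$ be an $e$-th root of unity. For small $z\ne0$, the vectors $y(z)$ and $y(\zeta z)$ are distinct solutions for the same value of $t$. In particular, the order $a$ of $y(z)-y(0)$ is finite. Taylor's formula gives

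$$\|J(z)(y(\zeta z)-y(z))\|=O(\|y(\zeta z)-y(z)\|^2).$$

The smallest singular value of $J(z)$ is therefore $O(|z|^a)$, and $\operatorname{ord}_xM_j\ge a$.

On the other hand, differentiating the equations gives $Jy'=-ez^{e-1}\partial\chi/\partial t$. Multiplying by the adjugate of $J$, we obtain $\operatorname{ord}_xM_j+a-1\ge e-1$. The two inequalities prove (3.4).

Call $x\in X$ *special* if $t(x)\neq\infty$ and at least one of the following holds:

- $e(x)\ge2$;
- one of the $(m+1)(m+2)/2$ forms $\lambda_\ell$ and $\lambda_\ell-\lambda_{\ell'}$, $\ell<\ell'$, vanishes at $x$ without vanishing identically on the component of $x$.

On each component, some $M_\ell$ does not vanish identically, and all $M_\ell$ have bidegree $(\nu,\nu-m)$. Counting zeros component by component as in (3.3), and using (3.4), we obtain

$$\sum_{x\text{ special}}e(x)\le KN. \tag{3.5}$$

*Step 3: assigning special points to paths.* For $b\in\mathbb C$, let $\pi(b)$ be the nearest point of $[0,1]$. Let $x$ be special and $b=t(x)$. We say that $x$ is *visible from* $\mathbf i$ if the segment from $\pi(b)$ to $b$ has a lift that starts at $\gamma_{\mathbf i}(\pi(b))$, ends at $x$, and meets no ramification point before its end. If $b\in[0,1]$, this means $x=\gamma_{\mathbf i}(b)$. Define

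$$B_{\mathbf i}=\{t(x): x\text{ is visible from }\mathbf i\}.$$

A short final piece of the segment has $e(x)$ lifts ending at $x$. Each has at most one continuation backwards through unramified points. Since the starting points $\gamma_{\mathbf i}(\pi(b))$ are distinct, $x$ is visible from at most $e(x)$ multiindices. Thus (3.5) implies (3.2).

*Step 4: continuation to $D$.* Since $s\notin B_{\mathbf i}$, the point $\gamma_{\mathbf i}(s)$ is not special. Let $D'\subseteq D$ be the largest concentric disc on which $t$ has a holomorphic inverse $\varphi$ that avoids the special points and satisfies $\varphi(s)=\gamma_{\mathbf i}(s)$. Then $\varphi=\gamma_{\mathbf i}$ on $D'\cap[0,1]$. As $t$ is a finite branched covering, $\varphi$ extends continuously to the closure of $D'$.

Suppose that $D'\ne D$. Then $\varphi(b)$ is special for some boundary point $b$, since otherwise local inverses of $t$ would extend $\varphi$ to a larger disc. We have

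$$|\pi(b)-s|^2+|b-\pi(b)|^2\le|b-s|^2 .$$

Apart from $b$ itself, the segment from $\pi(b)$ to $b$ therefore lies in $D'$. Its image under $\varphi$ shows that $\varphi(b)$ is visible from $\mathbf i$. This gives $b\in D\cap B_{\mathbf i}$, a contradiction.

So $D'=D$, and $\lambda_j$ does not vanish on $\varphi(D)$. Each function $(\lambda_\ell/\lambda_j)\circ\varphi$ is constant or omits $0$ and $1$. Its modulus at $s$ is at most $2$. By (3.1), it is bounded by $8\exp(21)<2^{34}$ on the disc of radius $R/2$. ∎

## 4. A Newton-type continuation method

Let $A$ be locally definite with $\|A\|\le1$, and let its entries have rational real and imaginary parts. For now we assume that a rational number $0<\vartheta\le\theta(A)$ is known. This assumption is removed in Section 4.3.

Fix $0<\varepsilon\le1$. Let $Q$ be the least power of two with $Q\ge64(m+1)n/(\vartheta\varepsilon)$, and put

$$g=Q^{-9m-19},\quad r=\frac g{Q^2},\quad h_0=\frac rQ,\quad p=35+\log_2\frac1{h_0},\quad \beta=\frac{h_0}{Q}\Bigl(\frac{h_0}{p}\Bigr)^{p}.$$

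These are, in order, a spectral gap, a radius of convergence for Newton's method, a minimal step size, the order of the predictor, and a working precision.

### 4.1. The homotopy

Let $\bar A_{k\ell}=(\operatorname{tr}A_{k\ell}/n_k)I$ and $\bar W=W(I/n_1,\dots,I/n_m)$. The map $A\mapsto\bar A$ is an orthogonal projection, so $\|\bar A\|\le1$ and $\|A-\bar A\|\le1$. Let $\bar y$ be the unit kernel vector of $\bar W$ with $[\bar y,\bar W]>0$. Choose $j_0$ with $|\bar y_{j_0}|$ maximal, and let $\sigma$ be the sign of this entry. The start problem is

$$S_k(\lambda)=(\bar W\lambda)_kI-Q^{-2}\sigma\lambda_{j_0}\operatorname{diag}(1,\dots,n_k).$$

Let $E_{k\ell}$ be real symmetric matrices whose entries on and above the diagonal are independent and uniformly distributed on $g\mathbb Z\cap[0,Q^{-2})$. This is the only random choice in the method. We define

$$A^t=(1-t)S+t(A+E),\qquad t\in[0,1].$$

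The two perturbations satisfy

$$\|S-\bar A\|\le Q^{-2}\sqrt{mn^3}\le\frac{\vartheta}{8(m+1)},\qquad\|E\|\le\frac{\vartheta\varepsilon}{64}. \tag{4.1}$$

From now on, positivity refers to

$$\mathcal V=\{W+V:W\in\mathcal W(A),\ \|V\|_F\le\vartheta/2\},\qquad\omega=\vartheta/2 .$$

Since $\mathcal W((1-t)\bar A+tA)\subseteq\mathcal W(A)$, we have $\mathcal W(A^t)\subseteq\mathcal V$. Thus every $A^t$ is locally definite, and we write $\lambda^{\mathbf i}(t)=\lambda^{\mathbf i}(A^t)$. Also $\|A^t\|\le2$ and $\|A^t-A^s\|\le2|t-s|$. Lemma 2.2 and (2.1) give

$$\|\lambda^{\mathbf i}(t)-\lambda^{\mathbf i}(s)\|\le\frac8\vartheta|t-s|\le\frac Q{16}|t-s|,\qquad\|\lambda^{\mathbf i}(1)-\lambda^{\mathbf i}(A)\|\le\frac\varepsilon{16}. \tag{4.2}$$

To find $\lambda^{\mathbf i}(0)$, solve the nonsingular linear system $\bar Wz=Q^{-2}\mathbf i$, $\sigma z_{j_0}=1$, and put $x=z/\|z\|$. Then $F^S_{\mathbf i}(x)=0$ and $\|\bar Wx\|\le\vartheta/(8(m+1))$. Hence $x$ is within $1/(4(m+1))$ of $\bar y$ or of $-\bar y$.

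The second case is excluded by $\sigma x_{j_0}>0$ and $\sigma\bar y_{j_0}\ge1/(m+1)$. So $x$ is positive, and $x=\lambda^{\mathbf i}(0)$ by Lemma 2.2. Consecutive eigenvalues of $S_k(x)$ differ by

$$Q^{-2}\sigma x_{j_0}\ge\frac{Q^{-2}}{2(m+1)}\ge32Q^{-3}. \tag{4.3}$$

Call $E$ *good* if, for all $\mathbf i$, $k$ and $t\in[0,1]$, every eigenvalue of $A^t_k(\lambda^{\mathbf i}(t))$ other than the $i_k$-th has modulus at least $g$. The next proof uses a crude form of the Wegner and Minami estimates for random matrices.

**Lemma 4.1.** *$E$ is good with probability at least $1-1/Q$.*

*Proof.* For $t\le Q^{-4}$, the eigenvalues in question differ from those at $t=0$ by at most $2t+Qt/8\le Q^{-3}$, by (4.2). In view of (4.3), only $t\ge Q^{-4}$ needs attention.

Fix such a $t$, a unit vector $x$ and an index $k$, and put $H=A_k^t(x)$. We claim that for $d\in\{1,2\}$,

$$\mathbb P(H\text{ has at least }d\text{ eigenvalues of modulus}\le5g)\le(Q^8g)^{d(d+1)/2}. \tag{4.4}$$

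On this event, $\|Hv\|\le5g\|v\|$ holds on a subspace of dimension $d$. By choosing a minor of maximal modulus, we find a set $I$ of $d$ rows and a basis matrix $Y$ of the subspace such that $Y_I$ is the identity and all entries of $Y$ have modulus at most one. In particular, $\|Y\|^2\le2n$.

Suppose that $H$ and $H'$ agree outside the block $I\times I$ and admit such bases $Y,Y'$ for the same $I$. Then

$$\|H_{II}-H'_{II}\|=\|Y'^{\mathsf H}(H-H')Y\|\le10g\|Y\|\|Y'\|\le20ng .$$

Choose $\ell$ with $|x_\ell|\ge1/(m+1)$, and condition on all entries of $E$ except those in the block $I\times I$ of $E_{k\ell}$. Each of the $d(d+1)/2$ free entries is confined to an interval of length $20n(m+1)Q^4g$. This interval contains at most $Q^5$ of the $Q^{-2}/g$ possible values. Summing over the at most $n^d$ sets $I$ proves (4.4).

There is a net of at most $(Q/g)^{m+1}$ pairs $(t,x)$ that approximates $[Q^{-4},1]$ and the unit sphere within $g$ in each factor. For the sphere, project a grid of mesh at most $g/(m+1)$ from the boundary of the cube $[-1,1]^{m+1}$.

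If $E$ is not good, then at some point of the net every $A^t_k(x)$ has an eigenvalue of modulus at most $5g$, and one of these matrices has two. The $m$ matrices are independent. Hence the probability of this event is at most

$$m\,(Q/g)^{m+1}(Q^8g)^{m+2}\le Q^{9m+18}g=1/Q.\qquad∎$$

If $E$ is good, Proposition 3.1 applies to $\chi_k(t,\lambda)=\det A_k^t(\lambda)$. Indeed, at $\lambda^{\mathbf i}(t)$ each matrix has a simple zero eigenvalue, with some unit eigenvector $u_k$. The rows of $\partial\chi/\partial\lambda$ are nonzero multiples of the rows of $W(u)\in\mathcal W(A^t)$, so the rank is $m$.

Simplicity also shows that the vectors $\lambda^{\mathbf i}(t)$ are distinct. They are all positive, so no two are antipodal, and they are distinct in $\mathbb P^m$. We denote the resulting sets by $B_{\mathbf i}$.

### 4.2. Corrector and predictor

The corrector is the Newton step of [10] for locally definite problems, carried out in finite precision. Given rational $t$ and a rational unit vector $x$, it proceeds as follows.

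1. For each $k$, find a unit vector $u_k$, proportional to a rational complex vector, with $\|A_k^t(x)u_k-\mu_{i_k}(A_k^t(x))u_k\|\le\beta$.
2. Form $W=W(u)\in\mathcal W(A^t)$, and let $y$ be its unit kernel vector with $[y,W]>0$.
3. Return a rational unit vector $x^+$ within $\beta$ of $y$.

This takes time polynomial in the length of its input and $\log(1/\beta)$. For the first part, approximate the required root of the characteristic polynomial within $\beta/(2n)$ by a rational number $\mu$ that is not a root. Then take the longest column of $(A_k^t(x)-\mu I)^{-1}$. For the last part, stereographic projection provides rational unit vectors with $O(\log(m/\beta))$ bits per entry.

The output is always positive, since $\|Wx^+\|\le2\beta<\vartheta/2$ and $y^{\mathsf T}x^+>0$. Let $\operatorname{Cor}(t,x)$ be the result of $\lceil\log_2(1/\beta)\rceil$ such steps.

**Lemma 4.2.** *If $E$ is good and $\|x-\lambda^{\mathbf i}(t)\|\le r$, then $\|\operatorname{Cor}(t,x)-\lambda^{\mathbf i}(t)\|\le3\beta$.*

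*Proof.* Put $\lambda=\lambda^{\mathbf i}(t)$ and $d=\|x-\lambda\|$, and consider one step. We have $\|A^t_k(\lambda)u_k\|\le\beta+2\|A^t_k\|d$. Every eigenvalue $\mu$ of $A_k^t(\lambda)$ satisfies $|\mu|\le\mu^2/g$. Therefore

$$\|W\lambda\|\le\frac1g\sum_k\|A^t_k(\lambda)u_k\|^2\le\frac{2m\beta^2+32d^2}g .$$

If $\|W\lambda\|<\vartheta/2$, then positivity of $\lambda$ gives $y^{\mathsf T}\lambda>0$, and so $\|y-\lambda\|\le4\|W\lambda\|/\vartheta$. Otherwise this last inequality is trivial. Hence

$$\|x^+-\lambda\|\le\frac{128d^2+8m\beta^2}{\vartheta g}+\beta\le\frac d4+2\beta\le r .$$

Iterating this estimate proves the claim. ∎

The predictor extrapolates from $p$ very accurate values on a very short interval. A step is accepted only if Lemma 2.2 certifies it, so the method does not need to know the sets $B_{\mathbf i}$.

**Algorithm 1** (Continuation by multiindex).

*Input:* $A$, $\vartheta$, $\varepsilon$, $E$ and a multiindex $\mathbf i$.

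Set $s=0$, and let $x$ be a rational unit vector within $r/4$ of $\lambda^{\mathbf i}(0)$. While $s<1$, perform the following *pass*.

1. Choose $j$ with $|x_j|$ maximal. For $a=1,\dots,p$, put $s_a=s+ah_0/p$ and $y^{(a)}=\operatorname{Cor}(s_a,x)$.
2. Compute the vector polynomial $P$ of degree less than $p$ with $P(s_a)=y^{(a)}/y^{(a)}_j$.
3. Try $h=1,\frac12,\frac14,\dots,h_0$ in this order, skipping values with $s+h>1$:
   - Let $x'$ be a rational unit vector within $r/4$ of $\operatorname{sign}(x_j)P(s+h)/\|P(s+h)\|$.
   - Put $x''=\operatorname{Cor}(s+h,x')$.
   - Evaluate $\|F_{\mathbf i}^{A^{s+h}}(x'')\|$ with error at most $\vartheta r/64$. Accept $h$ if the computed value is at most $\vartheta r/32$.
4. For the first accepted $h$, replace $(s,x)$ by $(s+h,x'')$.

Report failure if some $y_j^{(a)}$ is zero or no $h$ is accepted. Otherwise return $x$ when $s=1$.

Throughout the algorithm, $s$ is a multiple of $h_0$. By Lemma 2.2 and the acceptance test, for every $E$ we have

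$$\|x-\lambda^{\mathbf i}(s)\|\le r/4. \tag{4.5}$$

**Lemma 4.3.** *Let $E$ be good, and let $R$ be the distance from $s$ to $B_{\mathbf i}\cup\{1\}$. Then the pass starting at $s$ succeeds and takes a step of length at least $\max\{h_0,R/16\}$.*

*Proof.* By (4.2) and (4.5), $\lambda^{\mathbf i}(t)$ is within $r/2$ of $x$ for $t\in[s,s+h_0]$. Lemma 4.2 gives $\|y^{(a)}-\lambda^{\mathbf i}(s_a)\|\le3\beta$. The $j$-th entries of all these vectors have the sign of $x_j$ and modulus at least $1/(2\sqrt{m+1})$.

Put $f=\lambda^{\mathbf i}/\lambda^{\mathbf i}_j$. Each entry of $f(s)$ has modulus at most $2$. Each entry of $P(s_a)-f(s_a)$ has modulus at most $24(m+1)\beta\le Q\beta$.

We claim that if $h=h_0$ or $h_0\le h\le R/8$, then $\lambda_j^{\mathbf i}(s+h)$ has the sign of $x_j$ and

$$\|P(s+h)-f(s+h)\|_\infty\le2h_0. \tag{4.6}$$

For $h=h_0$ this is clear, since $s+h_0$ is a node. Otherwise apply Proposition 3.1 to the disc with center $s$ and radius $R$. It gives the assertion about the sign.

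Let $P^*$ interpolate the exact values $f(s_a)$, and put $t=s+h$. Hermite's formula reads

$$f(t)-P^*(t)=\frac1{2\pi\mathrm i}\oint_{|z-s|=R/2}\frac{f(z)}{z-t}\prod_{a=1}^p\frac{t-s_a}{z-s_a}\,dz .$$

Each factor of the product has modulus at most $1/3$. So each entry of the difference has modulus at most $2^{35}3^{-p}\le h_0$.

Each Lagrange basis polynomial has modulus at most $(p/h_0)^{p-1}$ on $[0,1]$. So each entry of $P(t)-P^*(t)$ has modulus at most $(p/h_0)^pQ\beta=h_0$. This proves (4.6).

Both vectors in (4.6) have $j$-th entry one, and radial projection is $1$-Lipschitz outside the open unit ball. Hence

$$\|x'-\lambda^{\mathbf i}(s+h)\|\le r/4+2\sqrt{m+1}\,h_0\le r .$$

By Lemma 4.2 and (2.1), the residual of $x''$ is at most $6\beta\le\vartheta r/64$. Thus $h$ is accepted if it is tried. If $R/8\ge h_0$, the largest power of two not exceeding $R/8$ is such a trial value and exceeds $R/16$. Otherwise $h_0>R/16$. ∎

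**Theorem 4.4.** *Let $A$ be a rational locally definite problem with $\|A\|\le1$ and $\theta(A)\ge\vartheta$. Every output of Algorithm 1 is within $\varepsilon$ of $\lambda^{\mathbf i}(A)$. With probability at least $1-1/Q$ over $E$, the algorithm succeeds for all multiindices simultaneously, and the mean number of passes over the multiindices is at most*

$$64p(K+1)=O\Bigl(m^3(m+n)\log\frac{2mn}{\vartheta\varepsilon}\Bigr).$$

*Each pass takes a number of bit operations polynomial in the input length and $\log Q$.*

*Proof.* The accuracy follows from (4.5) at $s=1$ and (4.2). A pass makes $O(p)$ calls to the corrector, and $\log(1/\beta)=O(p^2)$. All iterates are rounded, so their lengths do not accumulate. This gives the cost of a pass.

Let $E$ be good, and fix $\mathbf i$. Assign the starting point $s$ of each pass to a nearest point $b\in B_{\mathbf i}\cup\{1\}$. Then $|s-b|\le1$. For a given $b$, at most two assigned points satisfy $|s-b|<h_0$.

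The assigned points with $2^ah_0\le|s-b|<2^{a+1}h_0$ lie in an open interval of length $2^{a+2}h_0$. By Lemma 4.3 they are at least $2^{a-4}h_0$ apart, so there are at most $64$ of them. Only $0\le a\le\log_2(1/h_0)$ occurs.

The number of passes is therefore at most $64p(|B_{\mathbf i}|+1)$. Now apply (3.2) and Lemma 4.1. ∎

### 4.3. Removing the condition number

Rational data can have an extremely small $\theta(A)$, and a lower bound may not be known. Moving $A$ slightly towards $\bar A$ resolves both difficulties.

Call $A$ *normalized* if $\|A\|\le1$ and the real and imaginary parts of its entries lie in $2^{-b}\mathbb Z$ for some integer $b\ge0$. Every rational problem can be normalized by multiplication with a positive rational number. This leaves the eigenvalues unchanged and increases the input length only polynomially.

**Lemma 4.5.** *Let $A$ be normalized and locally definite, and let $0<s\le1$. Then*

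$$\theta\bigl((1-s)A+s\bar A\bigr)\ge q^{m+1},\qquad q=\frac{s\,2^{-b(m+1)}}{2mn}.$$

*Proof.* For Hermitian $X$, put $\Phi_k(X)=(\operatorname{tr}A_{k\ell}X)_{\ell=0}^m$. For $I\subseteq\{1,\dots,m\}$, consider the map $(X_k)_{k\in I}\mapsto\sum_{k\in I}\Phi_k(X_k)$. Its Gram matrix $(\sum_{k\in I}\operatorname{tr}A_{k\ell}A_{k\ell'})_{\ell,\ell'}$ has trace at most one and entries in $4^{-b}\mathbb Z$. The product of the nonzero eigenvalues of this matrix is a sum of principal minors, so it is at least $4^{-b(m+1)}$. All nonzero singular values of the map are thus at least $2^{-b(m+1)}$.

Suppose that the lemma is false. Then there are a unit vector $y$ and matrices $\rho_k$ of trace one, with all eigenvalues at least $s/n$, such that

$$\Bigl\|\sum_ky_k\Phi_k(\rho_k)\Bigr\|<q^{m+1}.$$

The largest $|y_k|$ exceeds $q$. Hence for some $a\in\{1,\dots,m\}$ no $|y_k|$ lies in $(q^{a+1},q^a]$. The set $I=\{k:|y_k|>q^a\}$ is nonempty, and $\|\sum_{k\in I}y_k\Phi_k(\rho_k)\|\le mq^{a+1}$.

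By the bound on singular values, there are Hermitian $X_k$ with $\|X_k\|_F\le q^as/(2n)$ and

$$\sum_{k\in I}y_k\Phi_k(\rho_k-X_k/y_k)=0 .$$

The matrices $\rho_k-X_k/y_k$ are positive definite. Dividing them by their traces gives a matrix in $\mathcal W(A)$ with linearly dependent rows. This contradicts $\theta(A)>0$. ∎

We can now prove the main result.

**Theorem 4.6.** *There are a randomized algorithm and a polynomial $T$ with the following properties. The input is a normalized locally definite problem $A$ of bit length $L$, a power of two $\varepsilon\le1/2$, and a multiindex $\mathbf i$. The random choices do not depend on $\mathbf i$.*

(a) *Every output is a unit vector $x$ with $\|F^A_{\mathbf i}(x)\|\le\varepsilon$ and $\|x-\lambda^{\mathbf i}(A)\|\le\varepsilon/\theta(A)$.*

(b) *With probability at least $1-\varepsilon$, the algorithm produces an output for every multiindex, and the mean number of bit operations over the $N$ multiindices is at most $T(L,\log(1/\varepsilon))$.*

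(c) *On the same event, for every $\delta>0$, all but at most $\delta N$ multiindices need at most $T(L,\log(1/\varepsilon))/\delta$ bit operations.*

*Proof.* Put $s=\varepsilon/4$ and $A'=(1-s)A+s\bar A$. Run Algorithm 1 on $A'$ with accuracy $\varepsilon/2$ and the bound $\vartheta=q^{m+1}$ from Lemma 4.5. Then $\log Q$ is polynomial in $L$ and $\log(1/\varepsilon)$. Theorem 4.4 gives (b), and Markov's inequality gives (c).

The output is within $\varepsilon/2$ of $\lambda'=\lambda^{\mathbf i}(A')$. Since $\|A-A'\|\le s$, (2.1) gives $\|F_{\mathbf i}^A(\lambda')\|\le s$ and $\|F^A_{\mathbf i}(x)\|\le\varepsilon$.

As $\mathcal W(A')\subseteq\mathcal W(A)$, the vector $\lambda'$ is positive for $\mathcal V=\mathcal W(A)$ and $\omega=\theta(A)$. Lemma 2.2 yields $\|\lambda'-\lambda^{\mathbf i}(A)\|\le\varepsilon/(2\theta(A))$. Since $\theta(A)\le1$, (a) follows. ∎

In particular, the whole spectrum is obtained, with its multiindices, in $N\operatorname{poly}(L,\log(1/\varepsilon))$ bit operations. Vectors $u_k$ with small residuals are found as in the first part of the Newton step.

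For diagonal matrices the eigenvalue can be computed exactly. In that case the vectors $\alpha$ in Theorem 2.1(a) can be chosen to solve the rational linear inequalities $\sigma_kA_k(\alpha)\succeq I$, with polynomial length. So $\log(1/\theta(A))$ is polynomial in $L$. Moreover, $\lambda^{\mathbf i}(A)$ spans the kernel of a matrix made of input entries. The ratios of its coordinates are therefore recovered by continued fractions.

An example is $A_k(\lambda)=\operatorname{diag}(\lambda_0+\sum_{\ell\ge1}\lambda_\ell v_\ell)_{v\in P_k}$ for well-separated finite sets $P_1,\dots,P_m\subset\mathbb Q^m$. Here the eigenvalues are the generalized ham-sandwich cuts of [17], and Theorem 4.6 computes most of them in polynomial time.

## 5. Biased multiindices

It is natural to ask whether the uniform distribution in Theorem 4.6 can be replaced by another one. Let all $n_k=2$. Let $\mathcal D_\tau$ be the distribution under which the $i_k$ are independent and equal to $1$ with probability $1/2+\tau$.

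By the Cauchy–Schwarz inequality, a set of $\delta N$ multiindices has probability at most $(1+4\tau^2)^{m/2}\sqrt\delta$ under $\mathcal D_\tau$. So Theorem 4.6 still gives polynomial time with high probability if $|\tau|=O(\sqrt{\log m/m})$. We show that the exponent $1/2$ cannot be improved without progress on P-LCP.

An instance of P-LCP consists of a matrix $M\in\mathbb Z^{d\times d}$ with positive principal minors and a vector $v\in\mathbb Z^d$. One seeks $x,w\ge0$ with $w=Mx+v$ and $x^{\mathsf T}w=0$; see [7]. Its relation to colorful tangent problems, which have the diagonal form above, was established in [6]. The construction below makes the reduction insensitive to random changes of the multiindex.

**Theorem 5.1.** *Fix $c>0$. Let $\tau(m)$ be rational, computable in time polynomial in $m$, and such that $m^{-1/2+c}\le\tau(m)\le1/2$ for large $m$. Suppose that there is a randomized polynomial time algorithm which, for every right definite problem with rational diagonal $2\times2$ matrices, finds the eigenvalue of a multiindex drawn from $\mathcal D_{\tau(m)}$ with probability at least $2/3$. Then P-LCP is solvable in expected polynomial time.*

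The case $\tau=1/2$ is the single multiindex $(1,\dots,1)$.

*Proof.* Given $(M,v)$ and an integer $R$, take $\lambda_0=1$ and $m=dR$ unknowns $x_k^{(a)}$, where $1\le k\le d$ and $0\le a<R$. Write $x=x^{(0)}$, $w=Mx+v$ and $x^{(R)}=-w$. The matrices of the MEP are

$$\operatorname{diag}\bigl(x_k^{(a)}-2x_k^{(a-1)},\ x_k^{(a)}-\tfrac12x_k^{(a-1)}\bigr),\qquad1\le k\le d,\quad1\le a\le R .$$

A kernel vector of the last $m$ columns of $W(u)$ satisfies $(M+D)x=0$ for a positive diagonal matrix $D$. Since $\det(M+D)>0$, that vector is zero. By connectedness, the determinant of these columns has constant sign. After possibly replacing one unknown by its negative, the problem is right definite.

For an equation of index $1$, passing from $x_k^{(a-1)}$ to $x_k^{(a)}$ halves positive numbers and doubles negative ones. Index $2$ does the opposite. Let $s_k$ be the number of ones minus the number of twos in the $k$-th chain. The eigenvalue then satisfies

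$$w_k=-2^{-s_k}x_k\quad\text{if }x_k\ge0,\qquad x_k=-2^{-s_k}w_k\quad\text{if }x_k<0 .$$

Put $z_k=x_k$ in the first case and $z_k=w_k$ in the second, so that $z\ge0$. Let $C$ be the matrix whose $k$-th column is $-Me_k$ in the first case and $e_k$ in the second.

All $2^d$ possible matrices $C$ are nonsingular. Choose an integer $H$ of polynomial length that bounds $\|M\|$, $\|v\|$ and all values of $\|C^{-1}\|$ and $|\det C|$. The equation $w-Mx=v$ becomes

$$(C+C')z=v,\qquad\|C'\|\le dH\,2^{-\min_ks_k}.$$

If $\min_ks_k\ge\log_2(4dH^5)$, then $\|z-C^{-1}v\|\le1/(2H)$. The entries of $C^{-1}v$ are integer multiples of $1/|\det C|$, so they are nonnegative. Thus $C^{-1}v$ gives the solution of the complementarity problem.

Since $\tau^2R\ge R^{2c}/d$, a polynomially bounded $R$ satisfies

$$\tau^2R\ge\max\{2\ln(6d),\ \log_2(4dH^5)\}.$$

By Hoeffding's inequality, all $s_k$ are then at least $\tau R\ge\tau^2R$ with probability at least $5/6$. One trial therefore succeeds with probability at least $1/2$. Solutions can be checked, so we repeat until one is found. ∎

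## 6. Almost definite problems

We finally turn to the question in the outlook of [10]. Consider the inhomogeneous problem with arbitrary Hermitian matrices. Right definiteness is equivalent to positive definiteness of $\Delta_0$ [20, Theorem 4.4.1]. We therefore measure its failure by the number $\kappa$ of negative eigenvalues of $\Delta_0$.

Inertia arguments as in [14] show that many eigenvalues are real when $\kappa$ is small. They do not exclude that these eigenvalues share a few multiindices. We exclude this by another use of Bézout's theorem, together with the Brouwer degree, which is a standard tool for indexed eigenvalues [5, 20].

We need the functional form of the Loomis–Whitney inequality [12]. Let $\mathbf i^{(k)}$ denote $\mathbf i$ with its $k$-th entry removed. For $m\ge2$ and nonnegative functions $a_k$,

$$\sum_{\mathbf i}\prod_{k=1}^ma_k(\mathbf i^{(k)})^{1/(m-1)}\le\prod_{k=1}^m\Bigl(\sum_{\mathbf j}a_k(\mathbf j)\Bigr)^{1/(m-1)}. \tag{6.1}$$

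**Theorem 6.1.** *Let $m\ge2$, and let $\Delta_0$ be nonsingular with $\kappa$ negative eigenvalues. Then all but at most $2m\kappa$ multiindices carry a real eigenvalue of the inhomogeneous problem. The exceptional set can be chosen independently of $A_{10},\dots,A_{m0}$. If the problem has $N$ distinct eigenvalues in $\mathbb C^m$, then all but at most $4m\kappa$ multiindices carry exactly one real eigenvalue.*

*Proof.* Put $G_{\mathbf i}(x)=F^A_{\mathbf i}(0,x)$ for $x\in\mathbb R^m$. By (1.2), there is no eigenvalue with $\lambda_0=0$, so $G_{\mathbf i}$ vanishes only at $0$. Let $d_{\mathbf i}$ be the degree of $G_{\mathbf i}/\|G_{\mathbf i}\|$ as a map of the unit sphere.

The difference $F^A_{\mathbf i}(1,\cdot)-G_{\mathbf i}$ is bounded. Hence $F^A_{\mathbf i}(1,\cdot)$ has degree $d_{\mathbf i}$ on large balls, and it has a zero whenever $d_{\mathbf i}\ne0$. We show that

$$\sum_{\mathbf i}d_{\mathbf i}=N-2\kappa,\qquad\sum_{\mathbf i}|d_{\mathbf i}|^{m/(m-1)}\le N. \tag{6.2}$$

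Neither $\kappa$ nor the degrees change under small perturbations. In proving (6.2), we may therefore make two assumptions. First, the problem has $N$ distinct eigenvalues. Second, for each $k$ the system $\det A_j(0,x)=0$, $j\neq k$, has exactly $N/n_k$ solutions in $\mathbb P^{m-1}$, all nonsingular. These conditions hold for generic diagonal data, hence for generic complex data, and hence on a dense set of Hermitian data.

For the first relation, (1.2) shows that there are finitely many eigenvalues and that the $N$ eigenvectors form a basis. By Bézout's theorem, every eigenvalue is a nonsingular solution of the equations $\det A_k(1,\lambda)=0$. A real eigenvalue therefore has a unique multiindex $\mathbf i$. The Jacobian of $F^A_{\mathbf i}(1,\cdot)$ there consists of the last $m$ columns of $W(u)$, and its determinant is $u^{\mathsf H}\Delta_0u\ne0$.

The $\Delta_\ell$ are Hermitian. By (1.2), eigenvectors for $\lambda$ and $\lambda'$ are $\Delta_0$-orthogonal unless $\lambda'=\bar\lambda$. In the eigenvector basis, a nonreal pair thus gives a $2\times2$ block of $\Delta_0$ with zero diagonal, which has signature zero. A real eigenvalue gives the block $u^{\mathsf H}\Delta_0u$, whose sign is its local degree. This proves the first relation. It also shows that at most $\kappa$ real eigenvalues have local degree $-1$. Only the first of the two assumptions was used here.

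For the second relation, fix $k$. Let $2a_k(\mathbf i^{(k)})$ be the number of real unit vectors at which all entries of $G_{\mathbf i}$ except the $k$-th vanish. By the second assumption, each such vector belongs to only one $\mathbf i^{(k)}$, and $\sum_{\mathbf j}a_k(\mathbf j)\le N/n_k$.

These vectors are the preimages of $e_k$ and $-e_k$ under $G_{\mathbf i}/\|G_{\mathbf i}\|$. Each has local degree $\pm1$, because the $m-1$ vanishing entries are local coordinates on the sphere and the remaining entry is nonzero. Both $e_k$ and $-e_k$ therefore have at least $|d_{\mathbf i}|$ preimages. So $|d_{\mathbf i}|\le a_k(\mathbf i^{(k)})$ for every $k$. Since $\prod_k(N/n_k)=N^{m-1}$, inequality (6.1) completes the proof of (6.2).

Every integer $d$ satisfies $|d|^{m/(m-1)}-d\ge(d-1)_+/(m-1)$. For $d\ge1$ this is Bernoulli's inequality. Subtracting the relations in (6.2) gives $\sum_{\mathbf i}(d_{\mathbf i}-1)_+\le2(m-1)\kappa$. The first relation then yields

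$$\sum_{\mathbf i}(1-d_{\mathbf i})_+=2\kappa+\sum_{\mathbf i}(d_{\mathbf i}-1)_+\le2m\kappa .$$

Thus at most $2m\kappa$ degrees vanish, and at most $(4m-2)\kappa$ differ from one. The degrees do not depend on the $A_{k0}$.

Finally, suppose that the eigenvalues are distinct. A multiindex of degree one carries exactly one real eigenvalue unless it carries one of local degree $-1$. This happens for at most $\kappa$ multiindices. ∎

## 7. Conclusion and outlook

For every rational locally definite problem, the eigenvalue of a typical multiindex can be approximated with small residual in randomized polynomial time. The algorithm uses only the small matrices of (1.1), and its analysis rests on counting the singularities visible from each eigenvalue path.

The theorem gives no polynomial bound for any individual multiindex. In particular, the few low multiindices that matter in many applications may belong to the exceptional set. By Theorem 5.1, removing this set for all locally definite problems would give a randomized polynomial time algorithm for P-LCP.

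We have not implemented the method, and its parameters were chosen to keep the proofs short. A practical version should adapt the order and the precision, which the certificate in Lemma 2.2 allows. Two theoretical questions also remain. One is whether the random perturbation can be replaced by a deterministic one. The other is whether the eigenvalues provided by Theorem 6.1 can be computed equally fast for most multiindices. Real paths can turn back in that setting, and the global error bound is no longer available.
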